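# When Does a Phylogenetic Mixture Model Have Too Many Classes?

Claude

*Autonomous unpublished manuscript*

**Abstract–** The number of classes in a phylogenetic mixture is rarely known, and fitting too many is usually thought to cost only efficiency. We determine when it also costs consistency. Data arise from $s$ classes of the $\kappa$-state general Markov model on a binary tree with $n$ taxa, and are analyzed with $r\ge s$ classes. We assume $r\le\kappa^{\lfloor n/10\rfloor-6}$, so the fitted model is both correct and generically identifiable.

For generic parameters, maximum likelihood (ML) estimates the tree consistently if, and only if, $r<\kappa s$. For unmixed data this holds whenever the root distribution is positive and the Markov matrices are positive and invertible. From $r=\kappa s$ on, a wrong tree has strictly greater likelihood with a probability that does not vanish as sequences lengthen, though we do not estimate its size. Choosing the number of classes by AIC does not repair this, while BIC does. Bayesian inference under the same over-specified model, with uniform priors, is consistent for almost all parameters. For DNA and protein models on sufficiently many taxa, it is consistent at every one of the unmixed parameter values just described.

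&nbsp;

Anyone who fits a mixture model must decide how many classes to allow. Too few classes misspecify the model, and may lead to the wrong tree. Too many seem safer. The larger model still contains the true distribution, and one expects the unneeded classes to receive negligible weight or to duplicate the needed ones.

Mimicking puts this expectation in doubt. A mixture on one tree can produce exactly the distribution of an unmixed process on another (Matsen and Steel, 2007; Štefankovič and Vigoda, 2007). Surplus classes might therefore be spent on making a wrong tree imitate the right one. Allman, Rhodes, and Sullivant (2012) proved that a $\kappa$-state process cannot be mimicked in this way by fewer than $\kappa$ classes. Their larger aim was to learn when ML and Bayesian analyses with mixtures are statistically consistent. Ruling out mimicking gives a sufficient condition for consistency, but leaves open what either method does once mimicking is possible.

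Here we show that the two methods then behave differently. For general Markov mixtures on sufficiently many taxa, and generic parameters, ML fails exactly when the number of classes is overstated by a factor of $\kappa$ or more. The posterior distribution, under standard priors, continues to concentrate on the true tree.

### *Identifiability and over-specification*

For unmixed models, identifiability and the consistency of ML were established by Chang (1996). Steel (2013) derived Bayesian consistency from identifiability. For mixtures, Allman and Rhodes (2006) proved generic identifiability of the tree with $r<\kappa$ classes, and Rhodes and Sullivant (2012) extended this to $r<\kappa^{\lceil n/4\rceil-1}$. Similar theorems are known for profile mixtures (Yourdkhani et al., 2021) and other substitution models (Kagy and Sullivant, 2025).

These theorems allow a lower-dimensional set of exceptions. When the fitted model has more classes than the truth, the true distribution always lies in a lower-dimensional part of it, so they give no guarantee. Simulations with profile mixtures suggest that over-parameterization does little harm (Baños et al., 2022). Those models share most parameters among their classes, whereas the classes we consider are unlinked.

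### *Inference without identifiability*

In a non-identifiable model, ML estimates approach the set of parameters giving the true distribution (Redner, 1981). If that set involves several trees, this does not say which tree is chosen. The choice depends on the directions in which each tree's model can be perturbed, as in the tangent cone theory of Chernoff (1954) and Drton (2009). We construct directions that are available to a wrong tree and not to the true one.

Posterior probabilities depend instead on how much prior mass each tree places near the true distribution (Watanabe, 2009; see Zwiernik, 2011, for unmixed two-state trees). Rousseau and Mengersen (2011) used estimates of this kind to show that suitable Dirichlet priors empty the surplus classes of an overfitted mixture. They assume a strong form of identifiability, which mimicking violates. We replace that assumption with an integrability property of determinants of flattenings.

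## Phylogenetic Mixture Models

All trees are unrooted and binary, on a fixed set of $n$ taxa, and characters have $\kappa\ge2$ states. To parameterize the *general Markov model* on a tree, fix an internal vertex as root. Then specify a state distribution at the root and a Markov matrix on each edge. There are
$$d_1=\kappa-1+(2n-3)\kappa(\kappa-1)$$
free parameters. We write $\mathcal M_{T,k}$ for the compact set of site pattern distributions $w_1q_1+\dots+w_kq_k$, where each $q_j$ arises on $T$ and the weights $w_j\ge0$ sum to 1.

In the *general continuous-time model* of Allman et al. (2012), each edge matrix is a finite product of exponentials of irreducible rate matrices. Theorems 1 and 2 and the Corollary below also hold when both the data and the analysis follow this model, with $\mathcal M_{T,k}$ denoting the closure of its set of mixtures. Taking the closure does not change the supremum of any likelihood.

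Parameters are *nondegenerate* if all weights and root distributions are positive and all edge matrices are positive and invertible. Continuous-time edge matrices with positive branch lengths have these two properties. They also include an open set of Markov matrices, so statements about generic parameters apply to them.

The data are $N$ independent sites from a distribution $p_0\in\mathcal M_{T_0,s}$. The analysis allows $r\ge\max(s,2)$ classes on one unknown tree. Throughout we assume
$$n\ge10(h+6),\qquad\text{where } h=\lceil\log_\kappa r\rceil. \tag{1}$$
This permits exponentially many classes, and lies within the range of generic identifiability found by Rhodes and Sullivant (2012).

Let $\Lambda_N(T,k)$ be the maximum log-likelihood over $\mathcal M_{T,k}$. An *ML tree* is one maximizing $\Lambda_N(T,r)$.

A *standard prior with parameter $a>0$* gives positive probability to every tree. Given the tree, the weights are Dirichlet$(a,\dots,a)$. Independently of the weights, the general Markov parameters of the $r$ classes are independent draws from a density bounded above and below by positive constants. Uniform priors are standard, with $a=1$.

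All limits are taken as $N\to\infty$ with everything else fixed.

## Results

### *Maximum Likelihood*

Our first theorem locates the point at which mimicking begins, and shows that ML fails at that same point.

**Theorem 1.** *Assume (1). Let $p_0$ arise from nondegenerate parameters of an $s$-class mixture on $T_0$. If $s\ge2$, assume also that these parameters lie outside a certain proper algebraic subset of the parameter space.*

*(a) The least $k$ such that $p_0\in\mathcal M_{T,k}$ for some $T\ne T_0$ is $\kappa s$.*

*(b) If $r<\kappa s$, then almost surely $T_0$ is the unique ML tree for all large $N$.*

*(c) If $r\ge\kappa s$, there is a tree $T\ne T_0$ such that, for every $L>0$,*
$$\liminf_{N\to\infty}\ \Pr\big(\Lambda_N(T,r)>\Lambda_N(T_0,r)+L\big)>0 .$$
*Almost surely, the inequality inside this probability holds for infinitely many $N$.*

For $s=1$, the lower bound in (a) is essentially Theorem 1 of Allman et al. (2012). Part (c) shows that their bound is the exact limit of consistency for ML. Unmixed DNA data can be analyzed consistently with three general Markov classes, and cannot with four. In the case $s=1$, $r=\kappa$, our proof needs only $n\ge7$ in place of (1).

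The inequality in (c) is strict, so no rule for breaking ties can remove the inconsistency.

### *Which Trees Are Returned*

A tree $T$ with $p_0\notin\mathcal M_{T,r}$ is eventually rejected by ML. The next theorem is a near converse, and requires no genericity. Recall that a *tree bisection and reconnection* (TBR) move deletes an edge and rejoins the two pieces at arbitrary positions.

**Theorem 2.** *Assume (1). Let $p_0$ have positive entries, and suppose $p_0\in\mathcal M_{T,k}$ with $r\ge\kappa k/(\kappa-1)$. Fix $L>0$ and $\beta<1$. Then, with probability bounded away from zero as $N\to\infty$, both of the following hold:*

1. *$\Lambda_N(T,r)>\Lambda_N(S,r)+L$ for every tree $S\ne T$.*
2. *The bootstrap probability that $T$ is the unique ML tree is at least $\beta$.*

*Almost surely, $T$ is the unique ML tree for infinitely many $N$.*

*In particular, if $p_0\in\mathcal M_{T_0,s}$ is positive, these conclusions hold for every $T$ within $t$ TBR moves of $T_0$, provided $r\ge s\kappa^{t+1}/(\kappa-1)$.*

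Thus if unmixed DNA data are analyzed with six classes, every TBR neighbor of the true tree is returned, with high bootstrap support, with nonvanishing probability. Such a neighbor can be very different from $T_0$. Moving a leaf from one end of a caterpillar to the other destroys every nontrivial split.

### *Choosing the Number of Classes*

One might let the data select the number of classes through a penalty.

**Corollary.** *In the setting of Theorem 1, let $r\ge\kappa s$ and $0\le\lambda_N=o(N)$. Estimate the tree by maximizing $\Lambda_N(T,k)-k\lambda_N$ over all $T$ and all $k\le r$. This estimate converges in probability to $T_0$ if, and only if, $\lambda_N\to\infty$.*

AIC has $\lambda_N=d_1+1$, and BIC has $\lambda_N=\frac12(d_1+1)\log N$. It is familiar that AIC sometimes selects a model larger than necessary. Here this tendency also makes the estimate of the topology inconsistent.

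### *Bayesian Inference*

We now fix the number of classes at $r$ again. For $r\ge\kappa s$, several trees fit the true distribution perfectly. The posterior distribution nevertheless distinguishes among them. Put
$$m=\left\lfloor\frac{n}{12(h+1)}+\frac12\right\rfloor ,$$
and note that (1) gives $m\ge1$.

**Theorem 3.** *Assume (1), and use a standard prior with $a<\kappa m$. For Lebesgue almost all parameters of an $s$-class general Markov mixture on $T_0$,*
$$\Pr(T\ne T_0\mid\text{data})=O_P(N^{-\gamma})\qquad\text{for every }\gamma<\tfrac12(\kappa-1)s(\kappa m-a).$$

Uniform priors always satisfy the hypothesis. The exceptional set has measure zero among the $s$-class mixtures that generate the data. This differs from generic identifiability of the fitted model, whose exceptional set, by Theorem 1, contains almost all such mixtures once $r\ge\kappa s$.

The proof compares two costs in prior probability. To fit within distance $\varepsilon$ of $p_0$, the true tree can make each surplus weight smaller than $\varepsilon$, at a cost of about $\varepsilon^a$ per class. A wrong tree must keep at least $(\kappa-1)s$ surplus classes active, and each of these contributes a factor of at most about $\varepsilon^{\kappa m}$.

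For unmixed data with at least four states, the exceptional set can be removed.

**Theorem 4.** *Let $\kappa\ge4$ and $a>0$. There are constants $C_0,c_0>0$, depending only on $\kappa$ and $a$, with the following property. If $n\ge C_0(\log r)^3$ and $p_0$ arises from any nondegenerate unmixed parameters on $T_0$, then under any standard prior with parameter $a$,*
$$\Pr(T\ne T_0\mid\text{data})=O_P\big(N^{-c_0n/\log r}\big).$$

When also $r\ge\kappa$, Theorems 1 and 4 concern the same model and the same data. ML is inconsistent, and Bayesian inference is consistent, at every nondegenerate unmixed parameter value.

## Conclusion

Whether mimicking affects an over-specified analysis depends on the method of inference. Within the range (1), and for generic parameters, ML is consistent precisely when no other tree can mimic the truth with the classes available. Beyond that point a wrong tree can use some classes to reproduce the signal, and its remaining freedom to fit noise that the true tree cannot. BIC and standard priors charge enough for those classes to prevent this. AIC does not.

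These results have several limits. We show that the limiting error probability of ML is positive, but it may be very small. We do not treat mixtures restricted to time-reversible rate matrices, or those whose classes share branch lengths. We also do not know whether Theorem 4 holds for $\kappa=2$ or $3$, or on small trees. Finally, some genericity is unavoidable for mixed data. If the true process is itself a mixture mimicking a simpler one on another tree, no method can be consistent for both.

## Appendix: Mathematical Arguments

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(p,\varepsilon)$ for a closed ball, and $\sigma_j$ for the $j$th largest singular value. The letters $c$ and $C$ denote positive constants independent of $\varepsilon$ and $N$.

### *Edge weights and flattenings*

It helps to describe both substitution models without a root. For the general Markov model, let $\Sigma$ be the set of all nonnegative $\kappa\times\kappa$ matrices. For the continuous-time model, let $\Sigma$ be the closure of the set of finite products of matrices $\exp(Q)$, where $Q$ has nonnegative off-diagonal entries and arbitrary diagonal.

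In both cases $\Sigma$ is closed under products and transposes. It contains the nonnegative diagonal matrices and the all-ones matrix, and hence every nonnegative matrix of rank one.

**Lemma 1.** *$\mathcal M_{T,1}$ consists of the normalizations of the nonzero arrays*
$$\sum_{\text{states }x_v\text{ at internal vertices}}\ \ \prod_{\text{edges }uv}\psi_{uv}(x_u,x_v),\qquad\psi_{uv}\in\Sigma. \tag{2}$$

*Proof.* A model distribution takes this form once its root distribution is absorbed into an edge.

For the converse, since $\mathcal M_{T,1}$ is closed we may assume all $\psi_{uv}$ are positive. In the continuous-time case we may also assume, after subdividing edges, that each is $\exp(Q)$ with $Q$ positive off the diagonal. Root the tree, and let $\phi_v(i)$ be the total weight of all assignments below $v$, given state $i$ at $v$. The normalized process is Markov, with matrix
$$\operatorname{diag}(\psi_{uv}\phi_v)^{-1}\,\psi_{uv}\,\operatorname{diag}(\phi_v)$$
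on the edge from $u$ to its child $v$. When $\psi_{uv}=\exp(Q)$, this is the transition matrix over $0\le t\le1$ of the chain with rates $Q_{ij}\phi^t(j)/\phi^t(i)$, where $\phi^t=\exp((1-t)Q)\phi_v$. It is therefore a limit of products of exponentials of irreducible rate matrices. ∎

The next lemma is an instance of conditioning on a cutset (Pearl, 1986).

**Lemma 2.** *If $T$ is within $t$ TBR moves of $T_0$, then $\mathcal M_{T_0,s}\subseteq\mathcal M_{T,\kappa^ts}$.*

*Proof.* It suffices to treat $s=t=1$. Write the matrix on the deleted edge as a sum of $\kappa$ nonnegative matrices of rank at most one, one for each row. Each resulting term of (2) is a product of arrays on the two pieces, the factors of the rank-one matrix being absorbed as diagonal matrices. Subdivide the reconnection edges using identity matrices, and put the all-ones matrix on the new edge. If a piece is a single leaf, absorb its factor into the new edge. Each term now has the form (2) on $T$. ∎

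For disjoint sets of taxa $A$ and $B$, the *flattening* $\operatorname{Flat}_{A|B}(p)$ is the matrix of joint probabilities of patterns on $A$ and on $B$. Let $\ell_T(A|B)$ be the least number of edges whose removal separates $A$ from $B$. By Menger's theorem, this is the greatest number of edge-disjoint paths from $A$ to $B$. In a binary tree such paths are vertex-disjoint.

If an edge set $E$ separates $A$ from $B$, then expanding its matrices into rank-one terms shows that the flattening of (2) has rank at most $\prod_{f\in E}\operatorname{rank}\psi_f$. In particular,
$$\operatorname{rank}\operatorname{Flat}_{A|B}(p)\le k\,\kappa^{\ell_T(A|B)}\qquad\text{for }p\in\mathcal M_{T,k}. \tag{3}$$
We also use the theorem of Snyman et al. (2023). If $p$ arises from nondegenerate unmixed parameters on a binary tree $T$, then for every bipartition $A|B$ of the taxa,
$$\operatorname{rank}\operatorname{Flat}_{A|B}(p)=\kappa^{\ell_T(A|B)}. \tag{4}$$

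Put $D=h+6$, so that $n\ge10D$. Call a bipartition *deep* if both parts have at least $D$ taxa.

**Lemma 3.** *For any trees $S\ne T$, there are a deep bipartition $A|B$ and $\ell\in\{1,2\}$ with $\ell_S(A|B)\le\ell<\ell_T(A|B)$.*

*Proof.* If some deep split of $S$ is not a split of $T$, use it with $\ell=1$. So assume every deep split of $S$ is a split of $T$. Choose a split $A_0|B_0$ of $S$ that is not a split of $T$, with $|A_0|<D$.

Moving away from $A_0$ in $S$, let $B_{j+1}$ be the larger of the two clades into which $B_j$ divides. Let $i$ be least with $|B_0\setminus B_i|\ge D$. Then $|B_{i-1}|>n-2D\ge8D$, so $|B_{i+2}|>D$. Thus $B_i,B_{i+1},B_{i+2}$ are sides of deep splits of $S$, and hence are clades of $T$.

Take $A=A_0\cup B_{i+2}$, and let $B$ be its complement. This bipartition is deep, and $\ell_S(A|B)\le2$.

The tree $T$ has two disjoint paths from $A_0$ to $B_0$. At most one of them enters the clade $B_i$. If one does, redirect it within that clade to a leaf of $B_i\setminus B_{i+1}$. Both paths now end in $B$ and avoid the clade $B_{i+1}$. That clade contains a third path, from $B_{i+2}$ to $B_{i+1}\setminus B_{i+2}$. Hence $\ell_T(A|B)\ge3$. ∎

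### *Perturbations and maximum likelihood*

**Definition.** Let $F_0,F_1$ be matrices of the same size, regarded as elements of $\mathbb R^I\otimes\mathbb R^J$. Let $\bar F_1$ be the image of $F_1$ in $(\mathbb R^I/\operatorname{col}F_0)\otimes(\mathbb R^J/\operatorname{row}F_0)$. The *first-order rank* of the pair is
$$\rho(F_0,F_1)=\operatorname{rank}F_0+\operatorname{rank}\bar F_1=\operatorname{rank}\begin{pmatrix}F_1&F_0\\F_0&0\end{pmatrix}-\operatorname{rank}F_0. \tag{5}$$

To see the second equality, choose bases in which $F_0=\operatorname{diag}(I,0)$, so that $\bar F_1$ is the lower right block of $F_1$. In these bases the Schur complement in $F_0+\varepsilon F_1$ is $\varepsilon\bar F_1+O(\varepsilon^2)$. Hence, for small $\varepsilon>0$, the first $\rho$ singular values of $F_0+\varepsilon F_1$ are at least $c\varepsilon$, and the rest are $O(\varepsilon^2)$.

**Lemma 4.** *Let $A|B$ be deep, and let $1\le j\le\min(3,\ell_T(A|B))$. Let $F_0,F_1$ be $\kappa^{|A|}\times\kappa^{|B|}$ matrices with $\rho(F_0,F_1)<\kappa^{h+3}$. Then some $u\in\mathcal M_{T,1}$ satisfies*
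$$\rho\big(F_0,\ F_1+\operatorname{Flat}_{A|B}(u)\big)=\rho(F_0,F_1)+\kappa^j .$$

*Proof.* Choose $j$ disjoint paths from $A$ to $B$, and put identity matrices on their edges. Using rank-one matrices on pendant edges, force the remaining leaves of $A$ and $B$ to show fixed patterns $\alpha$ and $\beta$. Put all-ones matrices on all other edges. The resulting distribution $u$ has flattening proportional to
$$\sum_{x\in[\kappa]^j}\mathbf e_{(x,\alpha)}\,\mathbf e_{(x,\beta)}^{\mathsf T}.$$

As $\alpha$ varies, its column space runs through at least $\kappa^{h+3}$ subspaces whose sum is direct. The preimage in $\mathbb R^I$ of the column space of $\bar F_1$ has dimension $\rho(F_0,F_1)<\kappa^{h+3}$. It therefore meets one of these subspaces trivially. Choose $\alpha$ accordingly, and choose $\beta$ in the same way for the row space. In the quotient, the two summands then have independent column spaces and independent row spaces, so their ranks add. ∎

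Let $\hat p$ be the empirical distribution of the sites, and let $K$ denote Kullback–Leibler divergence. The log-likelihood of $P$ is $-NK(\hat p,P)$ plus a term independent of $P$. For positive $p_0$, Pinsker's inequality and the $\chi^2$ bound give
$$K(y,P)\ge\tfrac12|y-P|^2\ \text{ for all }P,\qquad K(y,P)\le C|y-P|^2\ \text{ for }P\text{ near }p_0. \tag{6}$$

**Lemma 5.** *Let $p_0$ be positive, and suppose $q_\varepsilon=p_0+\varepsilon z+O(\varepsilon^2)$ lies in $\mathcal M_{T,r}$ for small $\varepsilon>0$. Let $\mathcal S$ be a set of trees. Suppose that for each $S\in\mathcal S$ there is a bipartition with*
$$\rho\big(\operatorname{Flat}_{A|B}(p_0),\operatorname{Flat}_{A|B}(z)\big)>r\kappa^{\ell_S(A|B)} .$$
*Fix $L>0$ and $\beta<1$, and let $\mathcal E_N$ be the event that $\Lambda_N(T,r)>\Lambda_N(S,r)+L$ for all $S\in\mathcal S$. With probability bounded away from zero for large $N$, the event $\mathcal E_N$ occurs and has bootstrap probability at least $\beta$. Almost surely it occurs infinitely often.*

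*Proof.* By (3) and the singular value estimate above, $q_\varepsilon$ is at distance at least $c\varepsilon$ from $\mathcal M_{S,r}$ for each $S\in\mathcal S$. By (6), there are $\delta,c'>0$ such that, for small $\varepsilon$, every distribution $y\in\mathbb B(p_0+\varepsilon z,2\delta\varepsilon)$ satisfies
$$\min_{P\in\mathcal M_{S,r}}K(y,P)-K(y,q_\varepsilon)\ge c'\varepsilon^2\qquad(S\in\mathcal S).$$

Take $\varepsilon=tN^{-1/2}$, with $t$ fixed so that $c't^2>L$ and $(\delta t)^{-2}\le1-\beta$. The entries of $z$ sum to zero, and the Gaussian limit of $\sqrt N(\hat p-p_0)$ has full support on the hyperplane of such vectors. So the event $\hat p\in\mathbb B(p_0+\varepsilon z,\delta\varepsilon)$ has positive limiting probability, and it implies $\mathcal E_N$.

Given the data, a bootstrap frequency vector $\hat p^*$ has $\mathbb E|\hat p^*-\hat p|^2\le1/N$. On the event just described, it therefore lies in the larger ball with conditional probability at least $1-(\delta t)^{-2}\ge\beta$.

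Finally, the event that $\mathcal E_N$ occurs infinitely often has positive probability, and is invariant under finite permutations of the sites. By the Hewitt–Savage law, its probability is 1. ∎

*Proof of Theorem 1.* (a) Lemma 2 shows that $\kappa s$ classes suffice. Conversely, suppose $p_0\in\mathcal M_{T,k}$ with $T\ne T_0$. If $s=1$, apply (3) and (4) to a split of $T$ that is not a split of $T_0$. This gives $\kappa^2\le k\kappa$.

For general $s$, Lemma 3 provides a deep bipartition with $\ell_T\le\ell<\ell_{T_0}$. Apply Lemma 4 on $T_0$ a total of $s$ times, starting from $F_0=F_1=0$, with $j=\ell+1$. This is allowed because $(s-1)\kappa^3<\kappa^{h+3}$. It produces an $s$-class mixture on $T_0$ whose flattening has rank $s\kappa^{\ell+1}$. Outside a proper algebraic set of parameters the rank is therefore at least this large, and (3) gives $k\ge\kappa s$. There are only finitely many $T$ to consider.

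(b) By (a), each $\mathcal M_{T,r}$ with $T\ne T_0$ is at positive distance from $p_0$. Since $\hat p\to p_0$ almost surely, the claim follows from (6).

(c) Choose an edge $ww'$ of $T_0$ whose split $A|B$ has both sides of size at least $n/3$, with $w$ on the side of $A$. Direct the tree away from this edge. Both sides have at least three leaves, so $w$ has an internal child $u$, and $w'$ has an internal child $v$. Let $v'$ be a child of $v$. Choose leaves as follows:

- $x$ and $x_1$ in the two different subtrees below $u$;
- $x_2$ below $w$ but not below $u$;
- $y_1$ below $w'$ but not below $v$;
- $y_2$ in the subtree below $v$ that does not contain $v'$;
- $y_3$ at or below $v'$.

Let $T$ be obtained by moving the leaf $x$ to the edge $vv'$.

Define $q_\varepsilon$ by generating a site from the true mixture and then altering the state $i$ at $x$. If $i=1$, replace it with probability $\varepsilon$ by the state at $v$. If $i=2$, replace it with probability $\varepsilon$ by the state at $v'$. Otherwise leave it unchanged. Then $q_\varepsilon=p_0+\varepsilon z$, where $z$ is polynomial in the true parameters.

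Condition on the class and on $i$. This leaves an array of the form (2) on $T_0$ with $x$ removed. The new state at $x$ is produced from the state at one end of $vv'$, by the matrix $\mathbf 1\mathbf e_i^{\mathsf T}$ or by
$$(1-\varepsilon)\mathbf 1\mathbf e_i^{\mathsf T}+\varepsilon I=\exp\big(\log(1/\varepsilon)(\mathbf 1\mathbf e_i^{\mathsf T}-I)\big).$$
Both lie in $\Sigma$. Either end of $vv'$ can be joined to the attachment point of $x$ by an identity matrix. Hence $q_\varepsilon\in\mathcal M_{T,\kappa s}$.

Write $F$ for $\operatorname{Flat}_{A|B}$. We claim that
$$\rho(F(p_0),F(z))\ge s\kappa(\kappa+1). \tag{7}$$

First let $s=1$. Marginalize to the six chosen leaves, which cannot increase $\rho$. By nondegeneracy, invertible row and column operations replace the states at $x_1,x_2,y_1,y_2,y_3$ by the states $g_u,g_w,g_{w'},g_v,g_{v'}$ at the five named vertices. With $i'$ the new state at $x$, the entry in row $(i',g_u,g_w)$ and column $(g_{w'},g_v,g_{v'})$ becomes
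$$\Pr(g_u,g_w)\,M(g_w,g_{w'})\,\Pr(g_v,g_{v'}\mid g_{w'})\sum_iM_x(g_u,i)\,R_\varepsilon(i,i';g_v,g_{v'}).$$
Here $M$ and $M_x$ are the transition matrices from $w$ to $w'$ and from $u$ to $x$, and $R_\varepsilon$ is the probability of changing $i$ to $i'$.

Divide the rows and columns by the two positive probabilities, and invert $M_x$. The matrix becomes $M\otimes R_\varepsilon$, where $R_\varepsilon$ has rows $(i,i')$ and columns $(g_v,g_{v'})$. None of these operations depends on $\varepsilon$.

The rows $(1,i')$ of $R_\varepsilon$ sum to the constant function 1. For $i'\ne1$, row $(1,i')$ is $\varepsilon\,1\{g_v=i'\}$. Row $(2,1)$ is $\varepsilon\,1\{g_{v'}=1\}$. The constant function and these $\kappa$ indicators are linearly independent, so $\sigma_{\kappa+1}(R_\varepsilon)\ge c\varepsilon$. Since $M$ is invertible, (7) follows.

For $s\ge2$, consider special parameters. Start with nondegenerate ones, and change the pendant matrices of all leaves other than the chosen six so that these leaves have fixed states. Use patterns that differ between classes, both on $A$ and on $B$. This is possible because $s\le\kappa^h$. The flattening is then block diagonal, with $s$ blocks of the kind just analyzed. So the block matrix in (5) has rank at least $s\kappa(\kappa+2)$. The same bound therefore holds outside a proper algebraic set of parameters. Since $\operatorname{rank}F(p_0)\le s\kappa$ always, (7) follows.

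It remains to use the other $r-\kappa s$ classes. Replacing $q_\varepsilon$ by $(1-\varepsilon)q_\varepsilon+\varepsilon u$, with $u\in\mathcal M_{T,1}$, uses one more class and replaces $z$ by $z+u-p_0$. The term $-p_0$ does not affect $\rho$. As long as $\rho\le\kappa r$, Lemma 4 with $j=1$ lets us increase $\rho$ by $\kappa$ in this way. Since
$$s\kappa(\kappa+1)+\kappa(r-\kappa s)>\kappa r,$$
we reach $\rho>\kappa r$ using at most $r$ classes. Now apply Lemma 5 with $\mathcal S=\{T_0\}$. ∎

*Proof of Theorem 2.* Consider directions
$$z=\sum_{i=1}^{r-k}b_i(u_i-p_0),\qquad b_i\ge0,\quad u_i\in\mathcal M_{T,1}.$$
For these, $p_0+\varepsilon z\in\mathcal M_{T,r}$ when $\varepsilon$ is small.

Given $S\ne T$, take the bipartition and the number $\ell$ of Lemma 3. At $z=0$ we have $\rho\ge1$. While $\rho\le r\kappa^\ell$, Lemma 4 increases $\rho$ by $\kappa^{\ell+1}$ with each added term. Since $(r-k)\kappa\ge r$, some choice of $z$ has $\rho>r\kappa^\ell$.

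This inequality therefore holds outside a proper algebraic subset of the choices of the $b_i$ and the parameters of the $u_i$. A generic choice satisfies it for every $S\ne T$ at once, and Lemma 5 applies. The final statement follows from Lemma 2. ∎

*Proof of the Corollary.* If $\lambda_N$ is bounded along a subsequence, apply Theorem 1(c) with $L$ exceeding $r\lambda_N$ on that subsequence. With probability bounded away from zero, the pair $(T,r)$ then beats every pair $(T_0,k)$.

Suppose $\lambda_N\to\infty$, and let $T\ne T_0$. If $k<\kappa s$, then $\Lambda_N(T,k)\le\Lambda_N(T_0,s)-cN$ with probability tending to 1, and the penalty is $o(N)$. If $k\ge\kappa s$, then
$$\Lambda_N(T,k)-\Lambda_N(T_0,s)\le NK(\hat p,p_0)=O_P(1),$$
while the penalty is larger by at least $\lambda_N$. In both cases $(T_0,s)$ is preferred with probability tending to 1. ∎

### *Prior mass near the true distribution*

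From now on we use the general Markov model. Let $\mu_T$ be the prior distribution of $P=\sum_jw_jq_j$, given the tree $T$. The following reduction is standard.

**Lemma 6.** *Let $p_0$ be positive and $\gamma_0,\gamma_1>0$. Suppose that, for small $\varepsilon$,*
$$\mu_{T_0}(\mathbb B(p_0,\varepsilon))\ge c\varepsilon^{\gamma_0},\qquad\mu_T(\mathbb B(p_0,\varepsilon))\le C\varepsilon^{\gamma_1}\quad(T\ne T_0).$$
*Then $\Pr(T\ne T_0\mid\text{data})=O_P(N^{-(\gamma_1-\gamma_0)/2})$.*

*Proof.* The posterior probability of $T$ is proportional to its prior probability times $\int e^{-NK(\hat p,P)}\,d\mu_T(P)$. Use (6) and $|\hat p-p_0|=O_P(N^{-1/2})$. For $T_0$, restricting the integral to $\mathbb B(p_0,N^{-1/2})$ bounds it below by $e^{-O_P(1)}N^{-\gamma_0/2}$. For any other tree, it is at most
$$e^{O_P(1)}\int e^{-N|P-p_0|^2/4}\,d\mu_T(P)=O_P(N^{-\gamma_1/2}).\qquad∎$$

Fix a tree $T$. We construct $m$ pairs $A_i,B_i$ of sets of $h+1$ taxa, with two properties:

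- An edge of $T$ separates $A_i$ from $B_i$, and so does an edge of $T_0$.
- The subtrees $S_i$ of $T$ spanned by the sets $A_i\cup B_i$ are vertex-disjoint.

Temporarily root $T$ on an edge. Repeatedly remove the subtree at a lowest vertex having at least $6(h+1)$ remaining taxa below it. Each piece has fewer than $12(h+1)$ taxa, so we obtain at least $m$ pieces.

On the taxa of one piece, $T$ and $T_0$ induce splits $A'|B'$ and $A''|B''$ in which all four sets have size at least $2(h+1)$. If both $A'\cap A''$ and $B'\cap B''$ have at least $h+1$ elements, choose $A_i$ and $B_i$ within them. Otherwise both $A'\cap B''$ and $B'\cap A''$ do, and we use these instead.

Now fix $r'\le r$, and identify the states with $\mathbb Z_\kappa$. Choose distinct patterns $\alpha_1,\dots,\alpha_{r'}\in\mathbb Z_\kappa^{h+1}$ with first coordinate 0. Let $G_i$ be the $\kappa r'\times\kappa r'$ submatrix of $\operatorname{Flat}_{A_i|B_i}(\sum_{j\le r'}w_jq_j)$ whose rows and columns are the patterns $\alpha_j+t\mathbf 1$, for $j\le r'$ and $t\in\mathbb Z_\kappa$.

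Let $u_i$ be an end of an edge of $S_i$ separating $A_i$ from $B_i$. Summing over the class $j$ and the state $t$ at $u_i$ gives
$$G_i=U_i\,D_w\,W_i^{\mathsf T}. \tag{8}$$
Here $U_i$ and $W_i$ are square matrices with columns indexed by $(j,t)$. They collect the factors on the two sides of $u_i$, and have bounded entries. The diagonal matrix $D_w$ repeats each weight $\kappa$ times. Put $g_i=\det U_i\det W_i$, which does not depend on the weights.

**Lemma 7.** *For $0<\lambda<1$, the prior expectation of $\prod_{i=1}^m|g_i|^{-\lambda}$ is finite.*

*Proof.* Since the prior density is bounded, we may integrate with respect to Lebesgue measure. Let $v_i$ be the vertex of $S_i$ nearest the root. Then $g_i$ is a polynomial in the matrices $M_f$ on the edges of $S_i$ and the state distribution $\pi$ at $v_i$, for each class. We first show that $|g_i|^{-\lambda}$ is integrable in these variables.

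*Removing the stochastic constraints.* For each class, introduce a scalar $\xi\in[1,2]$ and, for each edge $f$ of $S_i$, a diagonal matrix $Y_f$ with diagonal entries in $[1,2]$. Let $Z_v$ be the product of the $Y_f$ over the edges from $v$ to its children in $S_i$, with $Z_v=I$ at leaves. Set
$$\tilde\pi=\xi\,\pi Z_{v_i}^{-1},\qquad\tilde M_f=Y_fM_fZ_v^{-1}\quad\text{if $f$ ends at $v$}.$$
The diagonal factors cancel in the sum over states, so the class distribution is multiplied by $\xi$. Thus $|g_i|$ changes by a bounded factor.

The new entries lie in $[0,2]$. This change of variables has a smooth inverse, since each $Y_f$ is recovered from the row sums of $\tilde M_fZ_v$, working up from the leaves. Its Jacobian is therefore bounded away from zero on the compact domain. So it suffices to prove integrability when all entries range independently over $[0,2]$.

*Integrating one entry at a time.* For an affine function $\phi$ and $x_0\in[0,2]$,
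$$\int_0^2|\phi(x)|^{-\lambda}\,dx\le C_\lambda|\phi(x_0)|^{-\lambda}.$$
So whenever $g_i$ is affine in a variable, integration over that variable may be replaced by evaluation at a chosen value, at the cost of a constant factor.

Treat the edges in order of increasing distance from $u_i$. Set each nonpendant matrix equal to the identity. In class $j$, set the matrix at leaf $x$ equal to the permutation $t\mapsto t+\alpha_j(x)$.

When an edge is reached, all edges between it and $u_i$ already carry identity matrices. In column $(j,t)$, its nearer end therefore has state $t$. Each entry of its matrix thus occurs in just one column of $U_i$ or $W_i$, and occurs linearly. So $g_i$ is affine in that entry, as required. After all edges have been treated, the same is true of the entries of $\tilde\pi$, which we set equal to 1. Now $U_i=W_i=I$, so $g_i=1$. This proves integrability.

*Combining the subtrees.* Number the subtrees so that $v_m$ is farthest from the root. The other $g_i$ do not involve the edges of $S_m$ or the edge entering $v_m$.

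In each class, the distribution at $v_m$ is $\pi'M$, where $M$ is the matrix on the entering edge and $\pi'$ is the distribution at its upper end. Some entry of $\pi'$ is at least $1/\kappa$. Varying the corresponding row of $M$ shows that $\pi'M$ has a bounded density, uniformly in $\pi'$. If $v_m$ is the root, its distribution has a bounded density by assumption.

Integrating over these edges therefore replaces $|g_m|^{-\lambda}$ by at most a constant. Repeat with the remaining subtrees. ∎

**Lemma 8.** *Let $1\le s'\le k\le r'\le r$, let $\omega>0$, and let $a<b<\kappa m$. Consider the event that $w_1,\dots,w_k\ge\omega$ and that, for each $i\le m$, the matrix $\operatorname{Flat}_{A_i|B_i}(\sum_{j\le r'}w_jq_j)$ is within $\varepsilon$ of a matrix of rank at most $\kappa s'$. Its prior probability, given $T$, is at most*
$$C\,\varepsilon^{\,b(k-s')+a(r'-k)} .$$

*Proof.* Let $J$ consist of $1,\dots,k$ together with all $j\le r'$ for which $w_j>\varepsilon$. Put $t=\kappa|J|$. The norm $\|\wedge^tX\|$ of an exterior power is the product of the $t$ largest singular values of $X$, and is submultiplicative.

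On our event, $\|\wedge^tG_i\|\le C\varepsilon^{t-\kappa s'}$. If $g_i\ne0$, then $\|\wedge^tU_i^{-1}\|\le C/|\det U_i|$, because $U_i$ has bounded entries. The same holds for $W_i$. By (8),
$$\prod_{j\in J}w_j^\kappa\le\|\wedge^tD_w\|\le\frac{C\varepsilon^{t-\kappa s'}}{|g_i|}.$$
Hence $|g_i|\le CH^\kappa$ for every $i$, where
$$H=\varepsilon^{k-s'}\prod_{k<j\le r'}\min(1,\varepsilon/w_j).$$

Apply Markov's inequality and Lemma 7, with $\lambda=b/(\kappa m)$. Given the weights, the event has probability at most $CH^b$.

On the region $\sum_{k<j\le r'}w_j\le1-\omega$, the joint density of these weights is at most $C\prod_jw_j^{a-1}$. Since $b>a$,
$$\int_0^1\min(1,\varepsilon/w)^b\,w^{a-1}\,dw\le C\varepsilon^a .$$
Integrating over each of the $r'-k$ weights gives the result. ∎

*Proof of Theorem 3.* Let $\Phi$ parameterize $\mathcal M_{T_0,s}$, and let $d$ be the generic rank of its Jacobian. Consider the nondegenerate parameters at which this rank is attained and whose image avoids $\mathcal M_{T,\kappa s-1}$ for all $T\ne T_0$. By Theorem 1(a), they form an open set of full measure.

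By the constant rank theorem, this set is a countable union of compact neighborhoods $O$ with the following property. The image $\nu$ under $\Phi$ of Lebesgue measure on $O$ satisfies $\nu(\mathbb B(y,\varepsilon))\le C\varepsilon^d$ for every $y$. It suffices to treat one such $O$. Put $V=\Phi(O)$.

We first bound the mass on the true tree. The last $r-s$ weights sum to at most $\varepsilon/4$ with probability at least $c\varepsilon^{a(r-s)}$. The normalized mixture of the first $s$ classes is independent of this sum. For $p_0\in V$, it lies within $\varepsilon/2$ of $p_0$ with probability at least $c\varepsilon^d$, again by the constant rank theorem. Thus
$$\mu_{T_0}(\mathbb B(p_0,\varepsilon))\ge c\,\varepsilon^{d+a(r-s)}. \tag{9}$$

Now let $T\ne T_0$. The sets $V$ and $\mathcal M_{T,\kappa s-1}$ are a positive distance apart. So there is $\omega>0$ such that every $r$-class mixture on $T$ sufficiently near $V$ has at least $\kappa s$ weights of size $\omega$ or more. If $r<\kappa s$ there are no such mixtures, and Lemma 6 finishes the proof.

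Otherwise, note that all $m$ flattenings of a point of $V$ have rank at most $\kappa s$. Apply Lemma 8 with $(s',k,r')=(s,\kappa s,r)$, and sum over the choices of heavy classes. This gives
$$\mu_T\{P:\operatorname{dist}(P,V)\le\varepsilon\}\le C\varepsilon^\tau,\qquad\tau=b(\kappa-1)s+a(r-\kappa s).$$
By Fubini's theorem,
$$\int\mu_T(\mathbb B(p,\varepsilon))\,d\nu(p)=\int\nu(\mathbb B(P,\varepsilon))\,d\mu_T(P)\le C\varepsilon^{d+\tau}.$$

For $\gamma_1<d+\tau$, the series $\sum_j2^{j\gamma_1}\mu_T(\mathbb B(p,2^{-j}))$ is therefore $\nu$-integrable. Hence $\mu_T(\mathbb B(p,\varepsilon))=O(\varepsilon^{\gamma_1})$ for $\nu$-almost every $p$. Finally,
$$d+\tau-\big(d+a(r-s)\big)=(\kappa-1)s(b-a).$$
Let $b\uparrow\kappa m$ and $\gamma_1\uparrow d+\tau$ along sequences, and apply Lemma 6 with (9). ∎

### *Removing the genericity assumption*

The last proof gained a factor $\varepsilon^d$ by averaging over $p_0$. For a fixed $p_0$ we recover nearly all of this factor from a single class of the mimicking mixture.

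**Lemma 9.** *Let $\kappa\ge3$, and let $p_0$ arise from nondegenerate unmixed parameters on $T_0$. In any representation of $p_0$ as an $r$-class mixture on any tree $T$, there is a class of positive weight at whose parameters the Jacobian of the unmixed parameterization has rank at least $d_1-C_\kappa\sqrt{n\log r}$. The constant $C_\kappa$ depends only on $\kappa$.*

*Proof.* Call an edge *defective* in a class if the joint distribution matrix of the states at its ends is singular. Let $\Delta$ be the least number of defective edges in a class of positive weight.

*Step 1: bounding $\Delta$.* In class $j$, give defective edges cost $\zeta=\log_\kappa(\kappa-1)<1$, and other edges cost 1. For a two-coloring $\chi$ of the taxa, let $c_j(\chi)$ be the least total cost of an edge set separating the colors.

In each edge matrix, rows belonging to states of probability zero may be replaced by zero rows without changing $q_j$. After this change, defective edges have singular matrices. By the bound preceding (3), the flattening of $q_j$ along $\chi$ has rank at most $\kappa^{c_j(\chi)}$. With (4), this gives
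$$\ell_{T_0}(\chi)\le h+\max_{j:\,w_j>0}c_j(\chi). \tag{10}$$

Choose $\chi$ uniformly at random. The mean $E_n$ of $\ell_T(\chi)$ does not depend on the binary tree $T$ (Steel, 1993). Indeed, examining a cherry gives $E_n=\frac12E_{n-1}+\frac12(1+E_{n-2})$.

Root $T$ on an edge, and obtain a minimum separating edge set by the algorithm of Fitch (1971). Suppose the two children of a vertex have Fitch set $\{0,1\}$ with probabilities $x$ and $y$. Then the vertex does so with probability $xy+\frac12(1-x)(1-y)$. By induction this is at most $1/2$. So each singleton has probability at least $1/4$ at every vertex.

Consider an edge from a nonroot vertex $v$ to its child $u$. With probability at least $1/64$, the Fitch sets of $u$, the sibling of $u$, and the sibling of $v$ are $\{0\},\{1\},\{1\}$, respectively. In that case $v$ is assigned state 1 and $u$ state 0, so the edge is cut. This applies to every edge except the one containing the root. Therefore
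$$\mathbb E\,c_j(\chi)\le E_n-(1-\zeta)(\Delta-1)/64$$
for each class of positive weight.

Recoloring one taxon changes $\ell_{T_0}$ and each $c_j$ by at most 1. By the inequality of McDiarmid (1989), each deviates from its mean by $t$ or more in a given direction with probability at most $e^{-2t^2/n}$. Take $t=\sqrt{n\log(r+1)}$. Then some $\chi$ has $\ell_{T_0}(\chi)\ge E_n-t$ and $c_j(\chi)\le\mathbb Ec_j+t$ for all $j$. From (10),
$$(1-\zeta)(\Delta-1)/64\le h+2t .$$
Since $h\le n$, this shows that $\Delta\le C'_\kappa\sqrt{n\log r}$.

*Step 2: the Jacobian.* Take a class of positive weight with $\Delta$ defective edges, and delete those edges. Then repeatedly delete the last edge at any internal vertex whose current degree is 1.

The sum of $3-\deg v$, over internal vertices of current degree 1 or 2, is at most $2\Delta$ when this pruning begins. It decreases with each deletion. So at most $3\Delta$ edges are deleted in all. Every remaining edge extends, along nondefective edges, to a leaf in both directions.

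Suppose an internal vertex $v$ retains all three of its edges. Choose leaves $x,y,z$ reached from it along nondefective edges, one in each direction. As in Chang (1996), their joint distribution is
$$\sum_i\pi_v(i)\;\mathbf x_i\otimes\mathbf y_i\otimes\mathbf z_i .$$
Here $\pi_v$ is positive, and the conditional distributions $\mathbf x_i$, $\mathbf y_i$, $\mathbf z_i$ form three bases of $\mathbb R^\kappa$.

Consider a parameter direction in the kernel of the Jacobian, and differentiate this expression in that direction. In these bases, the coordinates $(i',i,i)$ with $i'\ne i$ show that the derivative of $\mathbf x_i$ is a multiple of $\mathbf x_i$. The entries of $\mathbf x_i$ sum to 1, so this derivative is zero. The same holds for $\mathbf y_i$ and $\mathbf z_i$.

Now let $uv$ be an edge that is neither deleted nor adjacent to a deleted edge. Take such leaves $x$ and $y$ on its two sides, using the endpoint itself if it is a leaf. Their joint distribution is
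$$M_{u\to x}^{\mathsf T}\,J_{uv}\,M_{v\to y},$$
where $J_{uv}$ is the joint distribution at $u$ and $v$. The outer matrices are invertible and have zero derivative. So $J_{uv}$, and with it the Markov matrix on $uv$, has zero derivative.

All but at most $15\Delta$ edges are of this kind. The kernel of the Jacobian therefore has dimension at most $\kappa-1+15\Delta\kappa(\kappa-1)$. ∎

*Proof of Theorem 4.* Take $C_0$ large enough that (1) holds and $a<b$, where $b=\kappa m/2$. The unmixed parameterization is Lipschitz, so the argument for (9) gives
$$\mu_{T_0}(\mathbb B(p_0,\varepsilon))\ge c\,\varepsilon^{\gamma_0},\qquad\gamma_0=d_1+a(r-1).$$

Let $T\ne T_0$. The set of $r$-class parameters on $T$ producing $p_0$ is compact. For small $\varepsilon$, all parameters with $|P-p_0|\le\varepsilon$ lie in any given neighborhood of this set. So it suffices to bound their prior mass near each of its points.

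At such a point, at least $\kappa$ weights are positive, by Theorem 1(a). Number the classes so that class $r$ is the one supplied by Lemma 9, and classes $1,\dots,\kappa-1$ also have positive weight. Choose a product neighborhood on which these $\kappa$ weights are at least some $\omega>0$. Write $\eta=C_\kappa\sqrt{n\log r}$. By Lemma 9 and the submersion theorem, we can shrink the neighborhood so that the parameters of class $r$ mapping into any ball of radius $\varepsilon$ have measure at most $C\varepsilon^{d_1-\eta}$.

Condition on all weights and on the first $r-1$ classes. Within the neighborhood, the event $|P-p_0|\le\varepsilon$ confines $q_r$ to a ball of radius $\varepsilon/\omega$. It therefore has conditional probability at most $C\varepsilon^{d_1-\eta}$.

Moreover, this event is impossible unless $\sum_{j<r}w_jq_j$ is within $\varepsilon$ of $p_0-w_rq$ for some $q\in\mathcal M_{T,1}$. Each of the $m$ flattenings of $p_0-w_rq$ has rank at most $2\kappa$. Lemma 8, with $(s',k,r')=(2,\kappa-1,r-1)$, now yields
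$$\mu_T(\mathbb B(p_0,\varepsilon))\le C\varepsilon^{\gamma_1},\qquad\gamma_1=d_1-\eta+b(\kappa-3)+a(r-\kappa).$$

Since $\kappa\ge4$,
$$\gamma_1-\gamma_0=b(\kappa-3)-a(\kappa-1)-\eta\ \ge\ 2m-a(\kappa-1)-C_\kappa\sqrt{n\log r}.$$
We have $m\ge n/(24(h+1))$, which is at least a constant multiple of $n/\log r$. If $n\ge C_0(\log r)^3$, then $\sqrt{n\log r}\le C_0^{-1/2}\,n/\log r$. Thus, for $C_0$ sufficiently large in terms of $\kappa$ and $a$, we have $\gamma_1-\gamma_0\ge m$. Lemma 6 completes the proof. ∎
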